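# A Square-Root Barrier for Empirical Risks with Many Lagged Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for time series often let the number $r$ of lagged responses grow with the sample size $n$, and some do not require stationarity. We show that in this generality they must break down at $r\asymp\sqrt n$, even for independent observations. For the single series $y_t=\cos(t\ln t)+\varepsilon_t$ with Gaussian white noise, autoregression with $\ell_1$-loss, an intercept and coefficients in the unit ball has uniform deviation at least of order $\min(1,r/\sqrt n)$. With a smaller signal, so does every nonquadratic loss of the residual whose slope grows at most linearly. The squared loss has deviation $O(\sqrt{r/n}\,\ln n)$.

The barrier also applies to arbitrary learning methods. For independent data and $C\le r\le n/C$, sign classification with $r$ lags and one exogenous predictor has minimax excess risk of exact order $\min(1,r/\sqrt n)$. In the same range, on a class of bounded series where least squares tolerates $o(n/\ln^2n)$ lags, $\ell_1$ autoregression over the unit ball can be learned if and only if $r=o(\sqrt n)$. Finally, under the conditions of Jiang (2009), with $v\ge r$ variables selected from polynomially many, $r\to\infty$ and $rv\le n$, the worst-case uniform deviation is $\sqrt{rv/n}$ up to logarithms. All our examples are nonstationary.

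**Keywords:** autoregression, empirical risk, lower bound, nonstationarity, uniform deviation

## 1. Introduction

Suppose that a response $y_t$ is predicted from $y_{t-1},\dots,y_{t-r}$, and possibly from exogenous variables, by a rule with parameter $b\in B$ and loss $\rho_t(b)$. Write

$$\hat R(b)=n^{-1}\sum_{t=1}^n\rho_t(b),\qquad R(b)=E\hat R(b),\qquad \Delta=\sup_{b\in B}|\hat R(b)-R(b)|.$$

The risk of an empirical risk minimizer exceeds $\inf_BR$ by at most $2\Delta$.

Jiang (2009) obtained nearly parametric rates for $\Delta$ in two examples, autoregression with $\ell_1$-loss and sign classification with variable selection. The second does not assume stationarity. The number of lags $r$ and the number of selected variables $v$ are polylogarithmic in $n$, and he remarks that $v$ could be some power of $n$ at the price of a slower rate. We ask how far these dimensions can be increased.

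There are two natural answers, even when the $y_t$ are independent. Counting parameters suggests the rate $\sqrt{r/n}$. However, consecutive predictor vectors overlap, and splitting them into independent subsamples of size about $n/r$ gives only $r/\sqrt n$. This splitting looks wasteful, since every time step brings a new independent observation. We show that its cost is real.

- One fixed series, a bounded deterministic signal plus white noise, has $\Delta\ge c\min(1,r/\sqrt n)$ under a simple condition on the loss (Theorem 1). For losses of the residual with at most linearly growing slope, an intercept and a small enough signal, the only exceptions are polynomials of degree at most two (Proposition 1).
- For $C\le r\le n/C$, no learning method avoids the barrier on independent, nonidentically distributed data. This holds for the $\ell_1$-loss (Theorem 2) and for sign classification (Theorem 3), where we find the minimax rate up to constants.
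- Let $r\asymp n^{a_1}$ and $v\asymp n^{a_2}$ with $0<a_1\le a_2<1$, and allow polynomially many candidate variables. Then Jiang's conditions (C1) to (C5) guarantee uniform convergence if and only if $a_1+a_2<1$ (Proposition 2).

Section 2 gives the construction behind these results, and Section 3 derives a general lower bound. Sections 4 and 5 treat the two examples. Below, $c$ and $C$ are positive constants that may change from line to line and never depend on $n$, $r$ or $v$.

## 2. A Switching Lemma

For $h\in\mathbb R^r$ let $|h|$ be its Euclidean norm and let $(h*y)_t=\sum_{j=1}^rh_jy_{t-j}$. Put $e=r^{-1/2}(1,\dots,1)'$. The *window* of $t$ is $[t-r,t]$. For an interval $I$ of integers, let $I^+=I+[-r,r]$. Our signal is

$$u_t=\cos(t\ln t)\quad(t\ge1),\qquad u_t=0\quad(t\le0).$$

Its frequency $1+\ln t$ drifts slowly. A time-invariant filter can therefore use the frequency as a clock, and behave differently in many different periods.

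**Lemma 1** *(A switching lemma.) For each $\eta\in(0,1)$ there are $c_\eta,q_\eta>0$ with the following property. Let $q$ be an integer with $q_\eta\le q\le r$ and $qr\le c_\eta n$. Then there are intervals $I_1,\dots,I_k$ of a common length $N\ge r$, with*

$$c_\eta n/q\le N\le n/q,\qquad kN\ge c_\eta n,$$

*whose enlargements $I_i^+$ are disjoint subsets of $[1,n/2]$. There are also vectors $g^\sigma\in\mathbb R^r$, indexed by $\sigma\in\{-1,1\}^k$, with $g^{-\sigma}=-g^\sigma$, $|g^\sigma|\le1$ and $e'g^\sigma=0$, such that*

$$|(g^\sigma*u)_t-\sigma_iu_t|\le\eta,\qquad |(e*u)_t|\le\eta\qquad\text{for all }t\in I_i^+.\tag{1}$$

### 2.1 Remarks

1. Let $T_i$ be the set of times whose windows meet $I_i$, and $I_i^\circ$ the set of times whose windows lie in $I_i$. They have $N+r$ and $N-r$ elements. Windows of times in $T_i$ lie in $I_i^+$. We put
$$\delta=\sqrt{r/N},\qquad\text{so that}\qquad qr/n\le\delta^2\le qr/(c_\eta n).$$
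Once $\eta$ is fixed, $\delta$ can be made as small as we wish by requiring $qr\le c_0n$ for a small $c_0$.

2. We use two classical estimates (Graham and Kolesnik, 1991, Theorems 2.1 and 2.2). If $f'$ is monotone and stays at distance at least $\pi/4$ from $2\pi\mathbb Z$ on an interval $J$, then $|\sum_Je^{\mathrm if(t)}|\le C$ (Kusmin and Landau). If $\lambda\le|f''|\le2\lambda$ on $J$, the sum is at most $C(|J|\lambda^{1/2}+\lambda^{-1/2}+1)$ (van der Corput). Applying the latter on dyadic intervals gives
$$\Big|\sum_{t\in J}e^{\mathrm i(l\,t\ln t+\omega t)}\Big|\le C\sqrt{|l|n}\tag{2}$$
for all intervals $J\subset[1,n]$, integers $l\ne0$ and real $\omega$.

3. We have $\sqrt n/N\le\delta/c_\eta$. Hence (2) and approximation by trigonometric polynomials show that, for fixed $\eta$ and continuous $f$, uniformly in $i$,
$$N^{-1}\sum_{t\in I_i^\circ}f(u_t)\to\frac1{2\pi}\int_0^{2\pi}f(\cos\theta)\,d\theta\qquad\text{as }\delta\to0.\tag{3}$$

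4. Call a sequence $m_t$ *$A$-flat* if, for all intervals $J\subset[1-r,n]$ and all $h\in\mathbb R^{r+1}$,
$$\sum_{t\in\mathbb Z}\Big(\sum_{j=0}^rh_jm_{t-j}I[t-j\in J]\Big)^2\le An|h|^2.$$
By (2) and Parseval's identity, $u$ is flat with an absolute constant. For $r\le n$, so is every sequence bounded by $2/\sqrt r$, by Young's inequality, and so is the sum of the two.

### 2.2 Proving the Switching Lemma

**Proof for Lemma 1** Let $L=\lfloor q/2\rfloor$ and $a_j=(L-|j-L|)_+/L^2$. Then

$$W(\omega)\equiv\sum_ja_je^{-\mathrm ij\omega}=e^{-\mathrm iL\omega}\,\frac{\sin^2(L\omega/2)}{L^2\sin^2(\omega/2)}.$$

This function equals 1 at zero and vanishes at the other multiples of $2\pi/L$ modulo $2\pi$. Also $\sum_{l=0}^{L-1}|W(\omega-2\pi l/L)|=1$, since $|W|$ is a trigonometric polynomial of degree less than $L$ with mean $1/L$.

Let $\omega_1<\dots<\omega_k$ be the multiples of $2\pi/L$ in $[\pi/3,2\pi/3]$. For large $q$ we have $k\ge q/13$. Define $g_j^\sigma=2a_j\sum_i\sigma_i\cos(j\omega_i)$. Its transfer function is

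$$\hat g(\omega)=\sum_jg_j^\sigma e^{-\mathrm ij\omega}=\sum_i\sigma_i\{W(\omega-\omega_i)+W(\omega+\omega_i)\}.$$

Thus $|\hat g|\le1$, $\hat g(0)=0$ and $\hat g(\omega_i)=\sigma_i$. In particular $|g^\sigma|\le1$ and $e'g^\sigma=0$. Bernstein's inequality for trigonometric polynomials of degree at most $q$ gives

$$\Big|\sum_jj^lg_j^\sigma e^{-\mathrm ij\omega}\Big|\le q^l\qquad(l\ge1).\tag{4}$$

Let $\varphi(t)=t\ln t$ and $T=e^{-3\pi}n/2$. Choose an integer $p$ with $e^{2\pi p-1}\in[T,e^{2\pi}T)$, and set $t_i=e^{2\pi p-1+\omega_i}$. Then

$$\varphi'(t_i)=2\pi p+\omega_i,\qquad e^{\pi/3}T\le t_i\le e^{-\pi/3}n/2,\qquad t_{i+1}-t_i\ge4\pi T/q.$$

Let $I_i$ consist of the $N=\lfloor\eta T/(8q)\rfloor$ integers starting at $\lceil t_i\rceil$. For small $c_\eta$ we have $qr\le\eta T/8$. Hence $N\ge r$, and the claims on the lengths and positions of the intervals follow.

Fix $t\in I_i^+$. Then $t-r\ge T$, and $d=\varphi'(t)-\varphi'(t_i)$ satisfies $q|d|\le q(N+r)/T\le\eta/4$. For $j\le q$,

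$$\varphi(t-j)=\varphi(t)-j\varphi'(t)+\theta(j),\qquad\theta(j)=\sum_{l\ge2}\frac{j^l}{l(l-1)t^{l-1}},$$

and $\theta(q)\le q^2/t\le\eta/8$. Expand $e^{\mathrm i(\theta(j)-jd)}=1+\sum_{l\ge1}A_lj^l$. Since $\theta$ has nonnegative coefficients,

$$\sum_{l\ge1}|A_l|q^l\le e^{\theta(q)+q|d|}-1\le\eta.$$

By (4), $\sum_jg_j^\sigma e^{\mathrm i\varphi(t-j)}$ is therefore within $\eta$ of $\sigma_ie^{\mathrm i\varphi(t)}$. Taking real parts gives the first inequality in (1).

On the window of $t$, $\varphi'-2\pi p$ lies in $[\pi/4,3\pi/4]$. Remark 2 gives $|(e*u)_t|\le C/\sqrt r$, which is at most $\eta$ when $q_\eta$ is large. Q.E.D.

## 3. Uniform Deviation

Let

$$y_t=\beta u_t+\varepsilon_t,\tag{5}$$

where $0<\beta\le1$ and the $\varepsilon_t$ are iid $N(0,1)$. Let $w_t$ be iid variables independent of the noise. Fix an intercept $a$ and consider a loss $\rho_t(b)=\rho(y_t,w_t,a+(b*y)_t)$. Put $\Lambda(m,x)=E\rho(m+\varepsilon_1,w_1,x)$.

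**Theorem 1** *Assume the following for some $C_0$, all $|m|\le\beta$, all real $x$ and all $s\in[0,1]$.*

*(A1): $\operatorname{Var}\rho(m+\varepsilon_1,w_1,x+s\varepsilon_0)\le C_0(1+x^2)$.*

*(A2): $\Lambda(m,\cdot)$ is continuously differentiable, and for a continuous function $Q$,*
$$|\partial_x\Lambda(m,a+x)-\partial_x\Lambda(m,a)-Q(m)x|\le C_0x^2.$$

*(A3): $\gamma\equiv(2\pi)^{-1}\int_0^{2\pi}Q(\beta\cos\theta)\cos\theta\,d\theta\ne0$.*

*Then there are $c,C>0$ such that, for all $n$ and $r$,*

$$P\Big[\sup_{|b|\le1}|\hat R(b)-R(b)|\ge c\min(1,r/\sqrt n)\Big]\ge1-\frac C{\min(r,\sqrt n)}.\tag{6}$$

### 3.1 Remarks

5. The series (5) depends on neither $n$ nor $r$. Its terms are independent, so all its mixing coefficients vanish.

6. The mechanism is as follows. The average noise on $I_i$ has size $N^{-1/2}$, and the filter $e$ amplifies it to $\delta$. The switch $\sigma_i$ changes how the loss responds to this shift. By Lemma 1, one parameter vector can exploit the noise on all $k$ intervals at once.

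7. The function $Q$ is the curvature of the expected loss. Condition (A3) requires it to vary with the mean of the response, which fails for the squared loss.

### 3.2 Proving the Lower Bound

**Proof for Theorem 1** Replacing $\rho$ by $-\rho$ if necessary, assume $\gamma>0$. It suffices to treat $r_0\le r\le\sqrt{c_0n}$ for a large $r_0$ and a small $c_0$. For larger $r$ we use only the first $\lfloor\sqrt{c_0n}\rfloor$ lags, and for bounded $\min(r,\sqrt n)$ the claim is trivial with a large $C$.

Apply Lemma 1 with $q=r$. For $0<\lambda\le1/2$ put

$$b^\sigma=\lambda(e+g^\sigma),\qquad X_t^\sigma=a+(b^\sigma*y)_t.$$

Fix $\sigma$, and let $Z_t$ be $\rho_t(b^\sigma)-\rho_t(b^{-\sigma})$ minus its expectation. Then $n^{-1}\sum_tZ_t$ is at most twice the supremum in (6). By (A1) and (1), $EZ_t^2\le C$ for $t\in T_i$. By (A1) and flatness, $\sum_{t=1}^nEZ_t^2\le Cn$. Constants in $O(\cdot)$ below do not depend on $\eta$ or $\lambda$.

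Let $G_i=N^{-1/2}\sum_{t\in I_i}\varepsilon_t$, and let $\Omega_\sigma$ be the event that $\operatorname{sgn}G_i=\sigma_i$ for all $i$. These events partition the sample space. We bound the conditional mean and variance of $\sum_tZ_t$ given $\Omega_\sigma$.

*The mean.* We have $E(Z_t|\Omega_\sigma)=\sigma_iE(Z_t\operatorname{sgn}G_i)$ for $t\in T_i$, and $E(Z_t|\Omega_\sigma)=0$ outside $\cup_iT_i$. Let $V_t$ be the part of the sum $G_i$ that comes from the window of $t$. Its variance $v_t$ is at most $2\delta^2$. Given $w_t$ and that window, $\operatorname{sgn}G_i$ has mean

$$2\Phi\big(V_t/\sqrt{1-v_t}\big)-1=\sqrt{2/\pi}\,V_t+O(v_t|V_t|+|V_t|^3),$$

where $\Phi$ is the standard normal distribution function. By the Cauchy–Schwarz inequality,

$$E(Z_t\operatorname{sgn}G_i)=\sqrt{2/\pi}\,E(Z_tV_t)+O(\delta^3)=O(\delta).\tag{7}$$

For $t\in I_i^\circ$ we have $V_t=\delta\{r^{-1/2}\varepsilon_t+(e*\varepsilon)_t\}$. The covariance of $X_t^{\pm\sigma}$ with $(e*\varepsilon)_t$ is $e'b^{\pm\sigma}=\lambda$. Gaussian integration by parts gives

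$$E\{Z_t(e*\varepsilon)_t\}=\lambda E\{\partial_x\Lambda(\beta u_t,X_t^\sigma)-\partial_x\Lambda(\beta u_t,X_t^{-\sigma})\}.$$

By (1), $E(X_t^{\pm\sigma}-a)^2=O(\lambda^2)$ and $E(X_t^\sigma-X_t^{-\sigma})=2\lambda\beta\sigma_iu_t+O(\lambda\eta)$. Hence (A2) and (7) give

$$E(Z_t|\Omega_\sigma)=\sqrt{2/\pi}\,\delta\big\{2\lambda^2\beta u_tQ(\beta u_t)+O(\lambda^2\eta+\lambda^3+r^{-1/2}+\delta^2)\big\}.$$

By (7), the other $2r$ times in $T_i$ contribute $O(r\delta)=O(N\delta^3)$ in total. By (3), the average of $u_tQ(\beta u_t)$ tends to $\gamma$. Choose first $\eta$ and $\lambda$ small, and then $r_0$ large and $c_0$ small. We obtain

$$E\Big(\sum_tZ_t\,\Big|\,\Omega_\sigma\Big)\ge cn\delta.\tag{8}$$

*The variance.* Let $S_i=\sum_{T_i}Z_t$, and let $S_0$ be the sum over the remaining times. Since $Z_t$ is $r$-dependent, $\sum_{i=0}^kES_i^2\le(2r+1)\sum_tEZ_t^2\le Cnr$.

The variable $S_0$ is independent of $\Omega_\sigma$. Given $\Omega_\sigma$, the variables $S_1,\dots,S_k$ are independent, because the $I_i^+$ are disjoint. Each is affected only by a conditioning of probability $1/2$, so $E(S_i^2|\Omega_\sigma)\le2ES_i^2$. Thus $\operatorname{Var}(\sum_tZ_t|\Omega_\sigma)\le Cnr$.

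By Chebyshev's inequality, $\sum_tZ_t\ge cn\delta/2$ except with conditional probability $Cr/(n\delta^2)=CN/n$. Since $N\le n/r$ and $\delta\ge r/\sqrt n$, averaging over $\sigma$ proves (6). Q.E.D.

## 4. Continuous Losses

Let $\rho_t=\ell(y_t-a-(b*y)_t)$, and let $\Delta$ be the uniform deviation over $|a|\le1$ and $|b|\le1$. We use the Euclidean ball so that the predictions have bounded variance. The lower bounds hold also on any larger set. We need two conditions.

*Condition (L): $|\ell(x)-\ell(\tilde x)|\le C(1+|x|+|\tilde x|)|x-\tilde x|$ for all $x,\tilde x$.*

*Condition (F): The $y_t$ are independent, their means are $A$-flat for a fixed $A$, and the variables $y_t-Ey_t$ are either all $N(0,1)$ or all bounded by 8.*

The series (5) satisfies (F). The remaining results of the paper are proved in the Appendix.

**Proposition 1** *Assume (L), $n\ge2$ and $1\le r\le n$.*

*(a) If $\ell$ is not a polynomial of degree at most two, then for the series (5) with any sufficiently small fixed $\beta>0$, the deviation $\Delta$ obeys the lower bound (6). If $\ell$ is also convex and Lipschitz, any $\beta\in(0,1]$ will do.*

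*(b) If $\ell$ is Lipschitz and the $y_t$ are independent with uniformly bounded second moments, then $E\Delta\le Cr/\sqrt n$.*

*(c) If $\ell$ is a polynomial of degree at most two and (F) holds, then $E\Delta\le C\sqrt{r/n}\,\ln n$.*

So on the series $\cos(t\ln t)+\varepsilon_t$, the $\ell_1$, Huber and quantile losses all have exact rate $r/\sqrt n$ for $C\le r\le\sqrt n$. On the same series the squared loss allows nearly $n$ lags.

A failure of uniform convergence need not prevent learning. The next theorem excludes every method, for the loss without an intercept that Jiang (2009, Section 4) considers. Let $\mathcal P$ be the set of laws under which $y_{1-r},\dots,y_n$ are independent, are bounded by 4, have densities bounded by 1, and have $A$-flat means.

**Theorem 2** *Let $R(b)=n^{-1}\sum_{t=1}^nE|y_t-(b*y)_t|$. There are absolute constants $A,C,c>0$ such that, for $C\le r\le n/C$ and every estimator $\hat b$ with values in $\mathbb R^r$,*

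$$\sup_{\mathcal P}\Big\{ER(\hat b)-\min_{|b|\le1}R(b)\Big\}\ge c\min(1,r^2/n).$$

Together with Proposition 1(b), this shows that for $r\le n/C$ the minimax excess $\ell_1$-risk over $\mathcal P$ tends to zero if and only if $r=o(\sqrt n)$. By Proposition 1(c), least squares over the unit ball has vanishing excess squared risk on the same class whenever $r=o(n/\ln^2n)$.

## 5. A Discontinuous Loss

We recall the setting of Jiang (2009, Section 5). The predictors are $x_t=(1,y_{t-1},\dots,y_{t-r},z_t')'$ with $z_t\in\mathbb R^K$, and the loss is $\rho_t=|I(y_t>0)-I(x_t'b>0)|$. The set $B$ contains the vectors with at most $v$ nonzero entries, $|b|_\infty\le C_b$, and coefficient $\pm1$ on $z_{t,1}$. We fix $C_b\ge1$.

The model is $y_t=\sum_{j\ge0}\theta_jf_j(z_{t-j},\varepsilon_{t-j})$, with $\varepsilon$ independent of $z$ and $\sup_{t,j}E|f_j(z_t,\varepsilon_t)|<\infty$. His conditions, with all constants independent of $n$, are these.

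*(C1): The sequence $(z_t,\varepsilon_t)$ has exponentially decaying strong mixing coefficients.*

*(C2): The $\theta_j$ decay exponentially.*

*(C3): Given $z_s$ for $s\le t$ and $\varepsilon_s$ for $s<t$, the difference $y_t-\varepsilon_t$ is determined and $\varepsilon_t$ has a bounded density.*

*(C4): Given the past and the other entries of $z_t$, the entry $z_{t,1}$ has a bounded density.*

*(C5): The entries of $z_t$ are bounded.*

In our examples $z_{t,1}=w_t$, where the $w_t$ are iid with density $(1-|w|)_+$.

**Proposition 2**

*(a) The series (5) with $\beta=1$ and $z_t=(w_t,u_t)'$ satisfies (C1) to (C5). For $v\ge3$, its deviation $\Delta$ obeys (6) with $\min(r,v-2)$ in place of $r$.*

*(b) Let $r\to\infty$, $r=o(n)$ and $v\ge r$. There are models, depending on $n$, that satisfy (C1) to (C5) with $K\le v$ and have $P[\Delta\ge c\min(1,\sqrt{rv/n})]\to1$.*

*(c) Under (C1) to (C5), with $1\le r\le n$ and $K\le n^M$ for a fixed $M$, we have $P[\Delta>C\sqrt{rv/n}\,\ln^2n]\to0$.*

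These bounds give the criterion $a_1+a_2<1$ stated in the Introduction. When $r\asymp v$, the fixed example in (a) already shows that the exponent $1/2$ cannot be reached.

For the minimax problem take $K=1$, $z_t=w_t$ and $v=r+2$. Let $\mathcal Q$ be the set of all laws under which the pairs $(w_t,y_t)$ are independent over $t$. Put $\operatorname{sgn}0=-1$. For any measurable classifier $f$ with values $\pm1$, let

$$R(f)=n^{-1}\sum_{t=1}^nP[f(x_t)\ne\operatorname{sgn}y_t].$$

**Theorem 3** *There are absolute constants $c,C>0$ such that, for $C\le r\le n/C$,*

$$c\min(1,r/\sqrt n)\le\inf_{\hat f}\sup_{\mathcal Q}\Big\{ER(\hat f)-\inf_{b\in B}R(b)\Big\}\le C\min(1,r/\sqrt n).$$

*The infimum is over all data-dependent classifiers, linear or not.*

Thus, for large $r$, a small excess risk $\epsilon$ requires order $r^2/\epsilon^2$ observations, although the VC dimension is at most $r+2$.

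The hard models have the form $y_t=s_tw_t+\varepsilon_t$ with known signs $s_t$. They satisfy (C1) to (C5) if we take $z_t=(w_t,s_t/n)'$ and $f_0(z,\varepsilon)=z_1\operatorname{sgn}z_2+\varepsilon$. The added entry changes the risk of any rule in $B$ by $O(1/n)$. So the lower bound also holds under (C1) to (C5) for every estimator with values in $B$.

## 6. Discussion

The upper bounds above use standard tools, chiefly the splitting of a dependent sample as in Yu (1994). McDonald, Shalizi and Schervish (2017) apply this method to forecasting, and Kuznetsov and Mohri (2017) apply it to nonstationary processes. Our contribution is the lower bounds, which show that for linear rules on a scalar series the loss of a factor $r$ in sample size is unavoidable.

The closest lower bounds that we know put the dependence into the data. Bresler et al. (2020) prove a bound proportional to the mixing time times the dimension for misspecified least squares on a Markov chain. Brock and Nagler (2026) prove an effective sample size bound for mean estimation from a block-dependent nonstationary process. In our examples the observations are independent, and all the dependence comes from forming the lags.

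Several earlier results point toward the faster rate. Alquier, Li and Wintenberger (2013) obtain $\sqrt{r/n}$, up to logarithms, under a Lipschitz condition that bounds the $\ell_1$ norm of the autoregressive coefficients. Our filter $e$ has $\ell_1$ norm $\sqrt r$. Ziemann et al. (2024) remove the mixing time from the leading term for the squared loss and stationary data. For structured random matrices, a quadratic requirement from the direct union bound was shown to be unnecessary by Krahmer, Mendelson and Rauhut (2014) for quadratic forms, and by Cherapanamjeri and Nelson (2022) for Lipschitz functions of randomized Hadamard transforms. Proposition 1(c) is in that spirit. Proposition 1(a) shows that one bounded deterministic mean rules out such a result for each nonquadratic loss satisfying (L).

The ingredients of our construction are classical. The sequence $e^{\mathrm it\ln t}$ is due to Hardy and Littlewood, and interpolation by Fejér kernels to Jackson (see Zygmund, 1959, Chapters V and X). The minimax proofs use the hypercube method of Assouad (1983).

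We prove no lower bound for stationary series, and our results concern the unconditional average risk. We also leave open the exact rate under (C1) to (C5) when $r$ is much larger than $v$, and the exact minimax $\ell_1$ rate below the threshold, which lies between $r^2/n$ and $r/\sqrt n$.

## Appendix A.

**Proof of Proposition 1** (a) Condition (L) implies (A1). We have $\Lambda(m,x)=L(m-x)$, where $L(x)=E\ell(x+\varepsilon_1)$ is real analytic and $|L'(x)|\le C(1+|x|)$. So (A2) holds with $Q(m)=L''(m-a)$. Integration by parts gives

$$\gamma=\frac\beta{2\pi}\int_0^{2\pi}L'''(\beta\cos\theta-a)\sin^2\theta\,d\theta.$$

Gaussian convolution is injective on continuous functions of polynomial growth, and maps the polynomials of degree at most two onto themselves. Hence $L'''$ is not identically zero. By analyticity $L'''(-a)\ne0$ for some $|a|\le1$, and then $\gamma\ne0$ for all small $\beta$.

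If $\ell$ is convex and Lipschitz, then $\ell''$ is a finite measure and $L'''$ is integrable. As a function of $-a$, $\gamma$ is a multiple of the convolution of $L'''$ with a semicircle density. The Fourier transform of that density has only isolated zeros. So for every $\beta$ this analytic function is not identically zero, and it is nonzero for some $|a|\le1$. In both cases Theorem 1 applies.

(b) Split the times into residue classes modulo $r+1$. Each class has at most $2n/r$ elements, and their windows are independent. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum of the absolute centered sum over a class is at most

$$C\Big\{\sum_{t\text{ in the class}}\Big(1+\sum_{j=0}^rEy_{t-j}^2\Big)\Big\}^{1/2}\le C\sqrt n.$$

Add over the classes and divide by $n$.

(c) Write $y_t=m_t+\xi_t$ with $m_t=Ey_t$. For a sequence $x$, let $H(x)$ be the matrix $(x_{t-j})$ with $1\le t\le n$ and $0\le j\le r$. Expanding the loss gives

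$$n\Delta\le C\big\{|H(\xi)'\mathbf 1|+\|H(m)'H(\xi)\|+\|H(\xi)'H(\xi)-EH(\xi)'H(\xi)\|\big\},$$

where $\|\cdot\|$ is the operator norm. The first term has expectation at most $C\sqrt{rn}$.

For the second, write $H(m)'H(\xi)=\sum_s\xi_sM_s$, where $(M_s)_{lj}=m_{s+j-l}I[1\le s+j\le n]$. Applying flatness to each coordinate shows that $\sum_s|M_sh|^2$ and $\sum_s|M_s'h|^2$ are both at most $(r+1)An|h|^2$. The matrix series inequality (Tropp, 2012) gives

$$E\Big\|\sum_s\xi_sM_s\Big\|\le C\sqrt{\ln(2r+2)}\,\max\Big(\Big\|\sum_sM_s'M_s\Big\|,\Big\|\sum_sM_sM_s'\Big\|\Big)^{1/2}.$$

It holds for Gaussian or Rademacher $\xi_s$, and extends to bounded centered variables by symmetrization and contraction. Thus

$$E\|H(m)'H(\xi)\|\le C\sqrt{Arn\ln n}.\tag{9}$$

In the third term, the diagonal has expected norm at most $C\sqrt{rn}$, since each entry has variance at most $Cn$. The other entries contain only products of distinct variables. By decoupling (Vershynin, 2018, Section 6.1), their matrix has expected norm at most $8E\|H(\tilde\xi)'H(\xi)\|$, where $\tilde\xi$ is an independent copy of $\xi$. This copy is $\tilde A$-flat with

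$$\tilde A=n^{-1}\max_J\sup_\omega\Big|\sum_{t\in J}\tilde\xi_te^{\mathrm i\omega t}\Big|^2.$$

There are $O(n^2)$ intervals $J$. By Bernstein's inequality, a grid of $O(n)$ frequencies captures the supremum up to a constant factor. The sub-Gaussian maximal inequality then gives $E\tilde A\le C\ln n$. Now apply (9) conditionally on $\tilde\xi$. Q.E.D.

**Proof of Proposition 2** (a) Take $\theta_0=1$, $\theta_j=0$ for $j>0$, and $f_0(z,\varepsilon)=z_2+\varepsilon$. Conditions (C1) to (C5) are immediate. For $\rho(y,w,x)=|I(y>0)-I(x+w>0)|$ we have

$$\partial_x\Lambda(m,x)=(1-2\Phi(m))(1-|x|)_+.$$

So (A1) and (A2) hold with $a=1/2$ and $Q(m)=2\Phi(m)-1$, and $\gamma>0$. Apply Theorem 1 with $\min(r,v-2)$ lags.

(b) Use only $\lfloor r/2\rfloor$ lags, and replace the signal by $u_t=(-1)^t$, with $\beta=1$. Put $k=\lfloor\min(v/4,c_0n/r)\rfloor$ and $N=\lfloor n/(4k)\rfloor$. For small $c_0$ we can choose $k$ intervals of length $N$ with disjoint enlargements in $[1,n]$. Let $z_t$ consist of $w_t$, $u_t$ and the variables $d_{t,i}=u_tI[t\in I_i^+]$. The conditions hold as in (a).

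In the proof of Theorem 1 take

$$X_t^\sigma=\tfrac12+\lambda\Big\{(e*y)_t+\sum_i\sigma_id_{t,i}\Big\}.$$

The rule selects at most $2+r/2+k\le v$ variables for large $n$. The covariance of $X_t^\sigma$ with $(e*\varepsilon)_t$ is again $\lambda$, and $E(X_t^\sigma-\frac12)^2=O(\lambda^2)$. On $T_i$ we have $X_t^\sigma-X_t^{-\sigma}=2\lambda\sigma_iu_t$. The loss is bounded, and $u_tQ(u_t)=2\Phi(1)-1$, so neither flatness nor (3) is needed. Hence (8) and the variance bound hold. They give $\Delta\ge c\delta\ge c\min(1,\sqrt{rv/n})$, except with probability $CN/n\le C/k\to0$.

(c) Let $\epsilon=C_1\sqrt{rv/n}\,\ln^2n$. We may assume that $\epsilon\le1$ and $n$ is large. Truncate the series defining $y_t$ at $l=\lceil C\ln n\rceil$ terms, obtaining $\tilde y_t$ with $E|y_t-\tilde y_t|\le n^{-10}$. Define $\tilde x_t$ and $\tilde\rho_t$ accordingly. By Markov's inequality and (C3), outside an event of probability $O(1/n)$,

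$$|y_t-\tilde y_t|\le n^{-7}<|y_t|\le n^2\qquad\text{for all }1-r\le t\le n.$$

Round the entries of $b\in B$ toward zero to multiples of $n^{-5}$, obtaining $\tilde b$. There are at most $e^{Cv\ln n}$ such vectors. Outside the exceptional event, $|x_t'b-\tilde x_t'\tilde b|\le1/n$, so

$$|\rho_t(b)-\tilde\rho_t(\tilde b)|\le\iota_t(\tilde b)\equiv I[|\tilde x_t'\tilde b|\le1/n].$$

By (C4), $E\iota_t=O(1/n)$, so the expected losses also differ by $O(1/n)$. It remains to control the averages of $\tilde\rho_t$ and $\iota_t$.

Along a residue class modulo $m=r+2l$, both sequences have $j$th strong mixing coefficient at most $e^{-2j}$, by (C1). For $n_1\ge4$ centered variables bounded by 1 with such coefficients, Theorem 1 of Merlevède, Peligrad and Rio (2009) implies that their sum $S$ satisfies

$$P(|S|\ge x)\le2\exp\{-cx^2/(n_1+x\ln^2n_1)\}.$$

Here $n_1\ge n/(2m)$ and $m\le Cr\ln n$. So a class average deviates by more than $\epsilon$ with probability at most $2e^{-cC_1^2v\ln n}$. For large $C_1$, a union bound over the classes and the vectors $\tilde b$ completes the proof. Q.E.D.

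**Preparation for Theorems 2 and 3** Apply Lemma 1 with $q=\min(r,\lfloor c_0n/r\rfloor)$. Given $\eta$ and a small $c_0$, this is allowed for $C\le r\le n/C$ with a large $C$. Then $\delta$ is small and $\delta\ge c\min(1,r/\sqrt n)$.

Let $p_0$ be the density that equals $1/7$ on $[-3,3]$ and falls linearly to zero at $\pm4$. Fix a Lipschitz function $\psi$ supported in $[2,3]$ with $\int\psi=0$ and $\int y\psi(y)\,dy=1$. Adding $m\psi$ to a density raises its mean by $m$. Put $\mu=\kappa/\sqrt N$ with $0<\kappa\le1$, so that $\mu\sqrt r=\kappa\delta$. The constant $\kappa$ is always chosen after $\eta$ and $c_0$.

**Lemma 2** *Under $E_\vartheta$, $|\vartheta|\le\mu$, let $Y_1,\dots,Y_d$ be independent with densities $\pi_j+\vartheta\psi$ on $[-4,4]$, where $\pi_j\ge1/14$ on $[2,3]$. Let $F$ be a bounded function of these variables and of other independent variables whose law does not depend on $\vartheta$.*

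*(a) If $d\mu^2\le2$, then $|E_\mu F-E_{-\mu}F|\le C\mu\sqrt d\,(E_0F^2)^{1/2}$.*

*(b) If $\partial_jF$ is Lipschitz in $Y_j$ on $[-4,4]$, with a constant $K_j$ that may depend on the other variables, then*
$$\frac d{d\vartheta}E_\vartheta F=\sum_jE_\vartheta\partial_jF+O\Big(\sum_jE_\vartheta K_j\Big).$$

**Proof of Lemma 2** The $\chi^2$-divergence of the law at $\pm\mu$ from the law at zero is $\prod_j(1+\mu^2\int\psi^2/\pi_j)-1\le Cd\mu^2$. The Cauchy–Schwarz inequality gives (a).

The derivative in (b) equals $\sum_jE_\vartheta\int F|_{Y_j=y}\,\psi(y)\,dy$. Expand $F$ to first order about the actual value of $Y_j$, and use $\int\psi=0$ and $\int(y-Y_j)\psi(y)\,dy=1$. Q.E.D.

In both proofs an unknown $\tau$ is uniform on $\{-1,1\}^k$, and $\tau_i$ perturbs at most $2N$ densities by $\pm\mu\psi$. Put $\bar\tau_i=E(\tau_i|\text{data})$. Then $E|\bar\tau_i|$ is the total variation distance between the two possible laws of these observations. The same $\chi^2$ bound gives

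$$E|\bar\tau_i|\le C\kappa.\tag{10}$$

We write $E_\vartheta$ for the expectation when every $\tau_i\mu$ is replaced by $\vartheta$.

**Proof of Theorem 2** Fix Lipschitz functions $\chi$ and $\nu$ supported in $[-3,3]$. Let $\chi$ be even with $\int\chi=0$ and $\chi(0)=1$. Let $\nu$ be odd with $\int y\nu(y)\,dy=0$ and $\int\operatorname{sgn}(y)\nu(y)\,dy=1$. Give $y_t$ the density

$$p_t=p_0+\zeta\nu+\beta u_t\chi+m_t\psi,\qquad m_t=\beta u_t+r^{-1/2}+\mu\sum_i\tau_iI[t\in I_i].$$

Here $\beta$ is an absolute constant, so small that $|p_t-p_0|\le1/14$ whenever $0<\zeta\le\beta$ and $|m_t|\le3\beta$. We have $Ey_t=m_t$ and $\mu\le r^{-1/2}$. By Remark 4 these laws belong to $\mathcal P$ for large $r$. They, and the laws $E_\vartheta$, satisfy

$$n^{-1}\sum_tE(h*y)_t^2\le C|h|^2.\tag{11}$$

The function $L_t(x)=E|y_t-x|$ has a bounded and Lipschitz second derivative $2p_t$. Also $L_t'(0)=-\zeta$ and $L_t''(0)=2/7+2\beta u_t$.

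Let $R_\tau$ be the risk and $\bar R$ its average over $\tau$. Each window meets at most one interval, so

$$R_\tau=\bar R+\sum_i\tau_iD_i,\qquad D_i(b)=\frac1{2n}\sum_{t\in T_i}(E_\mu-E_{-\mu})|y_t-(b*y)_t|.$$

*Step 1: curvature.* There is an absolute $c_1>0$ such that, for $|b|\le c_1$ and all $h$,

$$c\min(|h|^2,|h|)\le\bar R(b+h)-\bar R(b)-h'\nabla\bar R(b)\le C|h|^2.\tag{12}$$

It suffices to prove this for each $R_\tau$. The upper bound follows from (11).

For the lower bound, note that $L_t(x+d)-L_t(x)-dL_t'(x)$ is nonnegative, and is at least $c\min(d^2,|d|)$ when $|x|\le1$. The variable $d=(h*y)_t$ has $Ed^2\ge c|h|^2$ and $Ed^4\le C(Ed^2)^2$, because the $y_t$ are independent and bounded, with variances bounded below. The Paley–Zygmund inequality gives $P(|d|\ge c|h|)\ge c_2$. By (11), the average over $t$ of $P(|(b*y)_t|>1)$ is at most $c_2/2$ for small $c_1$. This proves (12).

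*Step 2: the minimizer of $\bar R$.* The $j$th entry of $\nabla\bar R(0)$ is $-\zeta n^{-1}\sum_t(\beta u_{t-j}+r^{-1/2})$. By (2),

$$|\nabla\bar R(0)+\zeta e|\le C\zeta\sqrt{r/n}\le C\zeta\delta.$$

For small $\zeta$, (12) at $b=0$ shows that $\bar R$ has a minimizer $b^0$ over $\mathbb R^r$ with $|b^0|\le C\zeta\le c_1$. Trying a small multiple of $\zeta e$ shows that $\bar R(b^0)-\bar R(0)\le-c\zeta^2$. By convexity $\nabla\bar R(0)'b^0\le-c\zeta^2$. Hence $e'b^0\ge c\zeta$ when $\delta$ is small.

*Step 3: every estimator gains little.* Put $h=b-b^0$ and $V^2=k^{-1}\sum_i\bar\tau_i^2$. Then $V\le1$, and $EV^2\le C\kappa$ by (10). Lemma 2(a), the Cauchy–Schwarz inequality and (11) give

$$\Big|\sum_i\bar\tau_i\{D_i(b)-D_i(b^0)\}\Big|\le\frac{C\kappa\delta}n\sum_i|\bar\tau_i|\sum_{t\in T_i}\{E_0(h*y)_t^2\}^{1/2}\le C\kappa\delta V|h|.$$

Apply (12) at $b^0$, where the gradient vanishes. For small $\delta$, the posterior mean of $R_\tau(b)$ is then at least

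$$\bar R(b^0)+\sum_i\bar\tau_iD_i(b^0)-C\kappa^2\delta^2V^2$$

for every $b$. Since $E\bar\tau_i=0$,

$$ER_\tau(\hat b)\ge\bar R(b^0)-C\kappa^3\delta^2.\tag{13}$$

*Step 4: knowing $\tau$ gains more.* Let $b=b^0-\lambda g^\tau$ with $0<\lambda\le\delta$. Then $|b|\le1$ for small $\zeta$ and $\delta$. Put $X_t=(b^0*y)_t$, $U_t=(g^\tau*y)_t$ and

$$F_t=|y_t-X_t+\lambda U_t|-|y_t-X_t|.$$

For $t\in I_i^\circ$, the filter $g^\tau$ annihilates the constant part of the mean. So $E_\vartheta U_t=\beta\tau_iu_t+O(\eta)$ and $E_\vartheta U_t^2\le C$.

We differentiate $E_\vartheta F_t$ in $\vartheta$. The change in the density of $y_t$ itself contributes $O(\lambda)$, since $|F_t|\le\lambda|U_t|$. For the lags, apply Lemma 2(b) to $L_t(X_t-\lambda U_t)-L_t(X_t)$, holding $L_t$ fixed. We may take

$$K_j=C|b_j^2-(b_j^0)^2|+C(b_j^0)^2\lambda(|U_t|+8),$$

so that $\sum_jE_\vartheta K_j=O(\lambda)$. Since $e'b=e'b^0$,

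$$\frac d{d\vartheta}E_\vartheta F_t=\sqrt r\,(e'b^0)\,E_\vartheta\{L_t'(X_t-\lambda U_t)-L_t'(X_t)\}+O(\lambda).$$

As $L_t''$ is Lipschitz, this gives

$$\tau_i\frac d{d\vartheta}E_\vartheta F_t=-\lambda\sqrt r\,(e'b^0)\Big\{\tfrac27\beta u_t+2\beta^2u_t^2+O\big(\eta+\lambda+(E_\vartheta X_t^2)^{1/2}\big)\Big\}+O(\lambda).$$

Average over $\cup_iI_i^\circ$. By (3), the average of the first two terms in braces tends to $\beta^2$ as $\delta\to0$. By (11), the average of $(E_\vartheta X_t^2)^{1/2}$ is at most $C\zeta/\sqrt{c_\eta}$. Choose $\eta$, then $\zeta$, then $c_0$ small, so that the braces average at least $\beta^2/2$.

For each of the other $2r$ times in $T_i$, we have $E_0U_t^2\le C$ by (1), and Lemma 2(a) gives $|(E_\mu-E_{-\mu})F_t|\le C\kappa\delta\lambda$. Integrating the derivative over $[-\mu,\mu]$ and adding these terms, we obtain

$$\sum_i\tau_i\{D_i(b)-D_i(b^0)\}\le\frac{kN}n\,\kappa\delta\lambda\{-c\zeta\beta^2+O(r^{-1/2}+\delta^2)\}\le-c_3\kappa\delta\lambda$$

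for large $r$ and small $c_0$. The constant $c_3$ does not depend on $\kappa$ or $\lambda$.

By (12), $\bar R(b)\le\bar R(b^0)+C\lambda^2$. Take $\lambda$ to be a small multiple of $\kappa\delta$ and average over $\tau$. This gives

$$E\min_{|b|\le1}R_\tau(b)\le\bar R(b^0)-c_4\kappa^2\delta^2,$$

with $c_4$ independent of $\kappa$. For a small fixed $\kappa$, comparison with (13) shows that the average excess risk is at least $c\delta^2\ge c\min(1,r^2/n)$. Q.E.D.

**Proof of Theorem 3** For the upper bound, use an empirical risk minimizer and split the times modulo $r+1$. For $n_1$ independent observations and a class of VC dimension $d$, the expected supremum of the absolute centered sum is at most $C\sqrt{dn_1}$ (Vershynin, 2018, Section 8.3; the proof by symmetrization does not use identical distributions). Here $d\le r+2$ and $n_1\le2n/r$, so $E\Delta\le Cr/\sqrt n$.

For the lower bound, put $n_2=\lfloor n/2\rfloor$. Start from $m_t=\beta u_t$ on $[1,n_2]$, extended with period $n_2$ in both directions. Add $\tau_i\mu$ on $I_i$ and subtract $\tau_i\mu$ on $I_i+n_2$. Let the $\varepsilon_t$ be independent with densities $p_0+m_t\psi$. Here $\beta$ is small and $r$ is large, so that $|m_t\psi|\le1/14$.

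For $1\le t\le n_2$ set $s_t=\operatorname{sgn}u_t$ and $s_{t+n_2}=-s_t$. Set $s_t=1$ at all other times. Define

$$y_t=s_tw_t+\varepsilon_t,$$

where the $w_t$ are iid with density $(1-|w|)_+$ and independent of the $\varepsilon_t$.

Since $\psi$ is supported in $[2,3]$ and has integral zero, $E(\operatorname{sgn}y_t|x_t)=2s_tw_t/7$. Thus

$$R_\tau(f)=\frac12-\frac1{7n}\sum_{t=1}^ns_tE\{w_tf(x_t)\}.$$

By the symmetry of $w_t$, the law of $x_t$ depends only on $m_{t-1},\dots,m_{t-r}$. So the terms at $t$ and $t+n_2$ cancel unless $t\in\cup_iT_i$. At most one term is unpaired. Therefore, uniformly in $f$,

$$R_\tau(f)=\frac12-\sum_i\tau_iD_i(f)+O(1/n),\qquad D_i(f)=\frac1{7n}\sum_{t\in T_i}s_t(E_\mu-E_{-\mu})\{w_tf(x_t)\}.$$

Lemma 2(a) bounds each term of the last sum by $C\kappa\delta$, whatever $f$ is. With (10), every estimator satisfies

$$ER_\tau(\hat f)\ge\tfrac12-C\kappa^2\delta-C/n.\tag{14}$$

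Now consider the rule $f_\tau(x_t)=\operatorname{sgn}(w_t+X_t)$, where $X_t=\lambda((e-g^\tau)*y)_t$ and $0<\lambda\le1/2$. It belongs to $B$. The function $H(x)=E\{w_t\operatorname{sgn}(w_t+x)\}$ has the Lipschitz derivative

$$H'(x)=-2x(1-|x|)_+=-2x+O(x^2).$$

For $t\in I_i^\circ$, (1) gives $E_\vartheta X_t=-\lambda\beta\tau_iu_t+O(\lambda\eta+\lambda\delta)$ and $E_\vartheta X_t^2=O(\lambda^2)$. By Lemma 2(b),

$$\tau_is_t\frac d{d\vartheta}E_\vartheta H(X_t)=\tau_is_t\lambda\sqrt r\,E_\vartheta H'(X_t)+O(\lambda^2)=\lambda^2\sqrt r\,\big\{2\beta|u_t|+O(\eta+\lambda+\delta+r^{-1/2})\big\}.$$

By (3), the average of $|u_t|$ tends to $2/\pi$. Choose $\eta$ and $\lambda$ small, and then $r$ large and $c_0$ small. Integrate over $[-\mu,\mu]$, and bound each of the other $2r$ terms in $T_i$ by $C\kappa\delta$. We obtain

$$\sum_i\tau_iD_i(f_\tau)\ge\frac{kN}n\,\kappa\delta\,(c\lambda^2\beta-C\delta^2)\ge c_5\kappa\delta,$$

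with $c_5$ independent of $\kappa$. By (14), the average excess risk is at least $(c_5\kappa-C\kappa^2)\delta-C/n$. Fix a small $\kappa$. Since $\delta\ge n^{-1/2}$ and $n$ is large, this is at least $c\delta\ge c\min(1,r/\sqrt n)$. Q.E.D.
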